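# ANCHORED CENTRAL PATHS FOR CONVEX PROGRAMMING: FINITE LENGTH AND POLYNOMIAL ITERATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central path of a $\nu$-self-concordant barrier is the basis of polynomial interior point methods, but it may fail to converge. The generalized central paths of Qian, Liao, Sun, and Zhu [*SIAM J. Optim.*, 28 (2018), pp. 1183–1204] converge for linearly constrained problems, but they come with no iteration bound and may have infinite length. We obtain convergence, finite length, and the classical iteration bound together. The feasible set is any closed convex set in $\mathbb R^n$ with a $\nu$-self-concordant barrier, and the optimal set need only be nonempty. We introduce an ordinary differential equation (ODE) system that ties the trajectory to its own running average. For every $C^3$ convex objective, its solutions have finite length and converge to optimal points. If the objective is compatible with the barrier (for instance, linear or convex quadratic), a discretization reaches accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps, and the entire sequence of iterates has finite length. A variant uses a strict upper bound $\rho$ on the initial distance to the optimal set and also computes Steiner points of auxiliary convex sets. It keeps the order of the Newton step bound, has length at most $7n\rho$, and converges to a maximally complementary solution.

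**Key words.** central path, continuous trajectory, convex programming, interior point method, self-concordant barrier, self-contracted curve

**AMS subject classifications.** 90C25, 90C51, 90C60, 37N40

## 1. Introduction

We study the convex program

$$\text{(CP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in Q,$$

where $f$ is convex and $Q\subseteq\mathbb R^n$ is closed and convex with nonempty interior. The optimal set $S$ is assumed nonempty but may be unbounded, and $f^*$ denotes the optimal value. We fix a $\nu$-self-concordant barrier $h$ for $Q$. One with $\nu=O(n)$ always exists [18]. The leading example is

$$\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ x_i\ge0,\ i=1,\dots,\ell,$$

with a strictly feasible point. There one works inside the affine space $\{Ax=b\}$, with $h=-\sum_{i\le \ell}\ln x_i$ and $\nu=\ell$.

The central path consists of the minimizers of $tf+h$ for $t>0$. For (P) with all variables nonnegative, it is known to converge under strict complementarity (McLinden [14]), for analytic $f$ (Monteiro and Zhou [16]), and when $\nabla^2f$ has a constant kernel (Drummond and Svaiter [7]). It also converges in semidefinite programming [10]. Without such structure it can oscillate forever, as Gilbert, Gonzaga, and Karas [8] showed.

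Iusem, Svaiter, and da Cruz Neto [11] gave conditions on a barrier that force convergence. Qian, Liao, Sun, and Zhu [20] then constructed explicit ODE systems for (P), based on entropy and power barriers. Their solutions converge from any interior point to an optimal solution of maximal support, and the design of efficient algorithms from these paths was left as a problem. Two difficulties remain. First, those barriers are not self-concordant, so the complexity theory of [18] does not apply. Second, the oscillation is damped but can still have infinite length. Indeed, on uncoupled free variables the paths of [20] are Tikhonov paths, and Bolte and Pauwels [3] constructed a Tikhonov path of infinite length.

For polynomial interior point algorithms, convergence of the iterates has been proved in structured cases, such as linear programming [9] and semidefinite programming with strict complementarity [12]. Proximal terms have been combined with barriers by Monteiro, Sicre, and Svaiter [15], whose bounds for monotone variational inequalities are polynomial in $1/\epsilon$, and by Pougkakiotis and Gondzio [19] for convex quadratic programming. Finite length is known for convex gradient flows and exact proximal sequences [6, 13], and for mirror flows under Łojasiewicz-type hypotheses [5]. We know of no earlier method with an $O(\sqrt\nu\log(1/\epsilon))$ bound whose iterates are proved to converge on every convex feasible set, even for linear $f$.

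Our object of study is the ODE system

$$t\frac{dx}{dt}=\Big[M+\frac{1}{32\nu}\nabla h(x)v^T\Big]^{-1}\big(2v+3\mu\nabla h(x)\big),\qquad t\frac{dz}{dt}=v, \tag{1}$$

where

$$v=x-z,\qquad \mu=\frac{\|v\|^2}{64\nu},\qquad M=I+t\nabla^2f(x)+\mu\nabla^2h(x).$$

The initial data $(t_0,x^0,z^0)$ are called *admissible* if $t_0>0$, $x^0\in\operatorname{int}Q$, $z^0\ne x^0$, and they satisfy

$$t\nabla f(x)+\mu\nabla h(x)+x-z=0. \tag{2}$$

Every nonoptimal interior point can be completed to admissible data by an explicit formula. We call $x(t)$ an *anchored central path* and $z(t)$ its *anchor*. The anchor need not be feasible. Our results are as follows.

1. For $f$ of class $C^3$, every anchored central path has finite length and converges to a point of $S$ (Theorem 9).
2. If $f$ is compatible with $h$ (Assumption 10), one Newton step per iteration gives accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ iterations. The iterates have finite length and converge to a point of $S$ (Theorem 14).
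3. Under the same assumption, and given $\rho>\operatorname{dist}(z^0,S)$, the anchor can be steered so that the length is at most $7n\rho$ and the limit is maximally complementary (Theorem 17). The number of Newton steps keeps its order, but the steering is extra work.

Linear objectives are always compatible. Hence the last two results apply to any solvable convex program once a barrier for its epigraph is given. They concern all Newton iterates, not a subsequence of outer iterates.

We now explain the origin of (1). Along its solutions, (2) remains valid. So $x(t)$ minimizes $tf+\frac12\|\cdot-z\|^2+\mu h$ for the current $z$ and $\mu$, while $z(t)$ is the running average of $x$. The barrier perturbs this proximal step by an error of at most $\nu\mu$. For convergence, we want this error to be a small fraction of $\|v\|^2$, which is the relative error principle of Solodov and Svaiter [22], also used in [15]. For complexity, we want the opposite inequality $\|v\|^2/\mu=O(\nu)$, so that moving the anchor costs no more than changing the barrier parameter. The feedback law $\mu=\|v\|^2/(64\nu)$ meets both requirements. Feedback control of a proximal flow, by a different law and without a barrier, appears in [1].

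In what follows, $\|\cdot\|$ is the Euclidean norm, $\|d\|_M=(d^TMd)^{1/2}$, and $R=\operatorname{dist}(z^0,S)$. A dot denotes the operator $t\,d/dt$.

Section 2 shows that (1) has a unique global solution and introduces a potential function. Section 3 proves optimality and finite length. Section 4 analyzes the algorithm and ends with an example. Section 5 treats the steered variant, and section 6 concludes.

## 2. Properties of the anchored central paths

Two assumptions are in force throughout.

**Assumption 1.** $S\neq\emptyset$, and $h$ is a $\nu$-self-concordant barrier for $Q$ with $\nu\ge1$.

**Assumption 2.** $f$ is convex and continuous on $Q$, and of class $C^3$ on $\operatorname{int}Q$.

A convex $C^3$ function $G$ on $\operatorname{int}Q$ is *self-concordant* if it tends to $+\infty$ at every boundary point and $|D^3G(x)[d,d,d]|\le2(d^T\nabla^2G(x)d)^{3/2}$. The barrier $h$ is self-concordant and also satisfies

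$$(\nabla h(x)^Td)^2\le\nu\, d^T\nabla^2h(x)d. \tag{3}$$

Its Hessian may be singular, so free variables are allowed. For $x\in\operatorname{int}Q$ and $y\in Q$,

$$\nabla h(x)^T(y-x)\le\nu,\qquad h\big(\tfrac{x+y}2\big)\le h(x)+\nu\ln2. \tag{4}$$

The first inequality is standard [17, section 4.2]. It gives $\frac{d}{ds}h(x+s(y-x))\le\nu/(1-s)$, and integration gives the second.

We first show that no centering phase is needed. An interior point with $\nabla f(x^0)=0$ is already optimal, so we exclude that case.

**Lemma 3.** *Let $x^0\in\operatorname{int}Q$ and $\nabla f(x^0)\ne0$. Take $s>0$ with $p=s\nabla f(x^0)+\nabla h(x^0)\ne0$, and put*

$$\mu_0=64\nu/\|p\|^2,\qquad t_0=s\mu_0,\qquad z^0=x^0+\mu_0p.$$

*These data are admissible, and $z^0\to x^0$ as $s\to\infty$. One can choose $s$ so that $\|z^0-x^0\|\le1$ and $1/t_0\le5\|\nabla f(x^0)\|(1+\|\nabla h(x^0)\|)$.*

*Proof.* We have $\|x^0-z^0\|^2=64\nu\mu_0$ and $t_0\nabla f(x^0)+\mu_0\nabla h(x^0)=z^0-x^0$, so the data are admissible. Also $\|z^0-x^0\|=64\nu/\|p\|$, which tends to zero as $s\to\infty$. For the last claim, put $a=\max\{64\nu,\|\nabla h(x^0)\|\}$ and $s=2a/\|\nabla f(x^0)\|$. Then $a\le\|p\|\le3a$, and both estimates follow. ∎

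**Lemma 4.** *On the open set $U=\{(t,x,z):t>0,\ x\in\operatorname{int}Q,\ x\ne z\}$, the matrix inverted in (1) is nonsingular. Solutions of (1) in $U$ satisfy*

$$\|\dot x\|\le4\|v\|,\qquad \mu|\nabla h(x)^T\dot x|\le\tfrac12\|v\|^2. \tag{5}$$

*Proof.* Denote the matrix by $N$. For every $d$ we have $\|d\|\le\|d\|_M$, and (3) gives

$$\mu|\nabla h^Td|\le\sqrt{\mu\nu}\,\|d\|_M=\tfrac18\|v\|\|d\|_M. \tag{6}$$

Since $1/(32\nu)=2\mu/\|v\|^2$, it follows that $d^TNd\ge\frac34\|d\|_M^2$. Thus $N$ is nonsingular. Taking $d=\dot x$ gives

$$\tfrac34\|\dot x\|_M^2\le\big(2+\tfrac38\big)\|v\|\|\dot x\|_M,$$

so $\|\dot x\|_M\le4\|v\|$. Together with (6), this proves (5). ∎

**Theorem 5.** *For admissible data, (1) has a unique solution in $U$. It exists on $[t_0,+\infty)$ and satisfies (2).*

*Proof.* The right-hand side of (1) is $C^1$ on $U$, so there is a unique solution on a maximal interval $[t_0,T)$. Let $g$ be the left side of (2). The identity in the appendix gives $\dot g=g$. Since $g(t_0)=0$, we have $g\equiv0$.

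Suppose that $T<\infty$. By (5), $\|\dot v\|\le5\|v\|$, so $\|v\|$ stays between two positive constants on $[t_0,T)$. Hence $x$ and $z$ have bounded derivatives and distinct limits at $T$. By (5) again, $|\nabla h^T\dot x|\le32\nu$. So $h(x(t))$ is bounded, and the limit of $x(t)$ is interior. The solution therefore extends beyond $T$, a contradiction. ∎

Our potential function is

$$E(t)=f(x(t))+\frac{\|v(t)\|^2}{2t}.$$

**Lemma 6.** *$E$ is decreasing along every anchored central path.*

*Proof.* By (2) and (5),

$$t\dot E=t\nabla f^T\dot x+v^T(\dot x-v)-\tfrac12\|v\|^2=-\mu\nabla h^T\dot x-\tfrac32\|v\|^2\le-\|v\|^2.\qquad∎$$

## 3. Optimality and finite length of the paths

By (2), the convexity of $f$, and (4), every $y\in Q$ satisfies

$$v^T(y-z)=\|v\|^2-(t\nabla f+\mu\nabla h)^T(y-x)\ \ge\ \tfrac{63}{64}\|v\|^2+t\big(f(x)-f(y)\big). \tag{7}$$

**Theorem 7.** *Along an anchored central path, $\|z(t)-y\|$ is nonincreasing for each $y\in S$. Moreover,*

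$$f(x(t))-f^*\le\frac{R^2}{3t},\qquad \int_{t_0}^\infty\big(f(x(t))-f^*\big)\,dt\le\frac{R^2}2.$$

*Proof.* For $y\in S$, (7) gives

$$\frac{d}{dt}\,\frac12\|z-y\|^2=\frac1t\,v^T(z-y)\le-(f(x)-f^*).$$

This proves the monotonicity. Now let $y$ be the point of $S$ nearest to $z^0$. Integration gives the integral bound, and (7) gives $t(f(x)-f^*)\le R\|v\|-\frac{63}{64}\|v\|^2\le R^2/3$. ∎

A curve $\gamma$ is *self-contracted* if $\|\gamma(t_2)-\gamma(t_3)\|\le\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\le t_2\le t_3$. We use the following theorem of Manselli and Pucci [13], in the general form of Daniilidis, David, Durand-Cartagena, and Lemenant [6].

**Lemma 8** (see [6, 13]). *There is a constant $C_n$, depending only on $n$, such that every bounded self-contracted curve in $\mathbb R^n$ has length at most $C_n$ times its diameter.*

**Theorem 9.** *Under Assumptions 1 and 2, every anchored central path has length at most $8C_nR$ and converges to an optimal solution of* (CP).

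*Proof.* Fix $t\ge t_0$. For $s\ge t$, Lemma 6 gives $f(x(s))\le E(s)\le E(t)$. Putting $y=x(s)$ in (7), we obtain

$$v(t)^T\big(x(s)-z(t)\big)\ge\big(\tfrac{63}{64}-\tfrac12\big)\|v(t)\|^2>0.$$

The second equation in (1) says that $d(tz)/dt=x$. Hence, for $T\ge t$,

$$z(T)-z(t)=\frac1T\int_t^T\big(x(s)-z(t)\big)\,ds,$$

and therefore $v(t)^T(z(T)-z(t))\ge0$. Since $\dot z=v$, the distance $\|z(t)-z(T)\|$ is nonincreasing in $t\in[t_0,T]$. Thus the anchor is self-contracted.

By Theorem 7, the anchor stays in a ball of radius $R$, so its length is at most $2C_nR$. By (5), $\|\dot x\|\le4\|\dot z\|$, which gives the length bound for $x$. A curve of finite length converges, and its limit is optimal by Theorem 7. ∎

## 4. A polynomial algorithm with convergent iterates

For the iteration bound we need the usual compatibility between the objective and the barrier.

**Assumption 10.** $sf+h$ is self-concordant for every $s\ge0$.

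This holds for linear and convex quadratic $f$. More generally, suppose that

$$|D^3f(x)[d,d,d]|\le b\,(d^T\nabla^2f(x)d)\,(d^T\nabla^2h(x)d)^{1/2}. \tag{8}$$

Then the assumption holds after $h$ and $\nu$ are multiplied by $\max\{1,b^2/4\}$.

We recall three facts about a self-concordant function $G$ [17, section 4.1]. Write $\|d\|_x=(d^T\nabla^2G(x)d)^{1/2}$, $\omega(s)=s-\ln(1+s)$, and

$$\omega_*(\beta)=-\beta-\ln(1-\beta)=\max_{s\ge0}\{\beta s-\omega(s)\}\qquad(0\le\beta<1).$$

- **(F1)** If $\|d\|_x<1$, then $x+d\in\operatorname{int}Q$ and $G(x+d)\le G(x)+\nabla G(x)^Td+\omega_*(\|d\|_x)$.
- **(F2)** For $y\in\operatorname{int}Q$, $G(y)\ge G(x)+\nabla G(x)^T(y-x)+\omega(\|y-x\|_x)$.
- **(F3)** Suppose that $\nabla^2G\succ0$ and that the Newton decrement $\lambda=(\nabla G^T[\nabla^2G]^{-1}\nabla G)^{1/2}$ at $x$ is less than 1. Then the decrement after a full Newton step is at most $(\lambda/(1-\lambda))^2$.

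Facts (F1) and (F2) concern restrictions to lines, so they allow a singular Hessian.

**The algorithm.** Start from admissible data and set $\delta=1/(400\sqrt\nu)$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
\mu_k&=\|x^k-z^k\|^2/(64\nu),\\
M_k&=I+t_k\nabla^2f(x^k)+\mu_k\nabla^2h(x^k),\\
x^{k+1}&=x^k-M_k^{-1}\big(t_k\nabla f(x^k)+\mu_k\nabla h(x^k)+x^k-z^k\big),\\
t_{k+1}&=t_k/(1-\delta).
\end{aligned}\tag{9}
$$

With $u^k=x^{k+1}-z^k$, move the anchor by

$$z^{k+1}=z^k+\delta u^k. \tag{10}$$

Section 5 uses another anchor rule. We therefore prove the next two lemmas for any rule satisfying

$$\|z^{k+1}-z^k\|=\delta\|u^k\|. \tag{11}$$

The step in (9) is the Newton step for the strongly convex self-concordant function

$$\Psi_k(x)=\frac{1}{\mu_k}\Big(t_kf(x)+\frac12\|x-z^k\|^2\Big)+h(x).$$

Let $\lambda_k$ be its Newton decrement at $x^k$, and put $\eta=1/(64\sqrt\nu)$.

**Lemma 11.** *Let Assumption 10 and (11) hold. Then, for all $k$, we have $x^k\in\operatorname{int}Q$, $\mu_k>0$, $\lambda_k\le1/8$, and*

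$$(1-\eta)\|x^k-z^k\|\le\|u^k\|\le(1+\eta)\|x^k-z^k\|, \tag{12}$$

$$\|x^{k+1}-x^k\|\le7\|z^{k+1}-z^k\|. \tag{13}$$

*Proof.* Admissibility gives $\mu_0>0$ and $\lambda_0=0$. Suppose that the first three claims hold at $k$. By (F1), $x^{k+1}$ is interior. Since $M_k\succeq I$,

$$\|x^{k+1}-x^k\|\le\sqrt{\mu_k}\,\lambda_k\le\eta\|x^k-z^k\|.$$

This proves (12). It also proves (13), because $\eta/(1-\eta)\le1/(63\sqrt\nu)\le7\delta$.

Write $\Delta=z^{k+1}-z^k$, so that $x^{k+1}-z^{k+1}=u^k-\Delta$. By (11) and (12), the ratio $r=\mu_{k+1}/\mu_k$ satisfies

$$q:=(1-\delta)^2(1-\eta)^2\le r\le(1+\delta)^2(1+\eta)^2.$$

In particular $\mu_{k+1}>0$. We have $(1-\delta)q\ge1-3\delta-2\eta$. Since $\eta^2\le\delta$ and $2\eta+\eta^2\le1$, we also have

$$(1-\delta)r\le(1+\delta)(1+\eta)^2\le1+3\delta+2\eta.$$

Thus $|(1-\delta)r-1|\le3\delta+2\eta$.

For the rest of the proof, all derivatives are evaluated at $x^{k+1}$. Put

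$$\hat g=\mu_k\nabla\Psi_k,\qquad g=\mu_{k+1}\nabla\Psi_{k+1},\qquad \hat M=\mu_k\nabla^2\Psi_k.$$

From the definitions,

$$(1-\delta)g=\hat g-\delta u^k-(1-\delta)\Delta+\big((1-\delta)r-1\big)\mu_k\nabla h.$$

We estimate each term in the norm $|a|_*=(a^T\hat M^{-1}a/\mu_k)^{1/2}$. By (F3), $|\hat g|_*\le1/49$. By (3), $|\mu_k\nabla h|_*\le\sqrt\nu$. From $\hat M\succeq I$, (11), and (12),

$$|\delta u^k+(1-\delta)\Delta|_*\le2\delta\|u^k\|/\sqrt{\mu_k}\le16\delta(1+\eta)\sqrt\nu.$$

Consequently,

$$(1-\delta)|g|_*\le\frac1{49}+\frac{16}{400}\cdot\frac{65}{64}+\frac3{400}+\frac1{32}<\frac1{10}.$$

Finally, $M_{k+1}\succeq q\hat M$ and $\mu_{k+1}\ge q\mu_k$. Therefore

$$\lambda_{k+1}\le\frac{|g|_*}{q}\le\frac{1/10}{1-3/400-1/32}<\frac18 .\qquad∎$$

The iterates satisfy (2) only approximately. Nevertheless, an analogue of (7) holds for them with no additive error. The length estimates depend on this.

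**Lemma 12.** *Let Assumption 10 and (11) hold. For all $k$ and all $y\in Q$,*

$$(u^k)^T(y-z^k)\ge\tfrac9{10}\|u^k\|^2+t_k\big(f(x^{k+1})-f(y)\big). \tag{14}$$

*In particular,*

$$\|u^k\|\le\tfrac{10}9\operatorname{dist}(z^k,S),\qquad f(x^{k+1})-f^*\le\frac{\operatorname{dist}(z^k,S)^2}{3t_k}. \tag{15}$$

*Proof.* Put $G=(t_k/\mu_k)f+h$, $d=x^{k+1}-x^k$, and $a=-u^k/\mu_k$. The Newton equation in (9) reads

$$a=\nabla G(x^k)+\nabla^2G(x^k)d.$$

In the local seminorm of $G$ we have $\|d\|_{x^k}\le\lambda_k\le1/8$. For $y'\in\operatorname{int}Q$, put $s=\|y'-x^k\|_{x^k}$. By (F2) and the Cauchy–Schwarz inequality,

$$G(y')-G(x^k)-a^T(y'-x^k)\ge\omega(s)-s/8\ge-\omega_*(1/8).$$

By (F1) and $\nabla G(x^k)^Td\le a^Td$, we also have $G(x^{k+1})\le G(x^k)+a^Td+\omega_*(1/8)$. Combining the two inequalities gives

$$a^T(y'-x^{k+1})\le G(y')-G(x^{k+1})+2\omega_*(1/8).$$

Take $y'=(x^{k+1}+y)/2$. By (4) and the convexity of $f$,

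$$a^T(y-x^{k+1})\le\frac{t_k}{\mu_k}\big(f(y)-f(x^{k+1})\big)+2\nu\ln2+4\omega_*(1/8).$$

Since $\omega_*(1/8)<0.01$, the last two terms sum to at most $2\nu$. By (12),

$$2\nu\mu_k=\|x^k-z^k\|^2/32\le\|u^k\|^2/10.$$

Multiplying by $-\mu_k$ and using $y-x^{k+1}=y-z^k-u^k$ gives (14).

Now let $y$ be the point of $S$ nearest to $z^k$. Then

$$0\le t_k(f(x^{k+1})-f^*)\le\|u^k\|\operatorname{dist}(z^k,S)-\tfrac9{10}\|u^k\|^2,$$

which implies (15). ∎

**Lemma 13.** *Under Assumption 10 and rule (10), the sequence $E_k=f(x^k)+\|x^k-z^k\|^2/(2t_k)$ is nonincreasing.*

*Proof.* By (F1),

$$\Psi_k(x^{k+1})\le\Psi_k(x^k)-\lambda_k^2+\omega_*(\lambda_k)\le\Psi_k(x^k).$$

By convexity and (3), $h(x^{k+1})\ge h(x^k)-\sqrt\nu/8$. Hence

$$t_kf(x^{k+1})+\tfrac12\|u^k\|^2\le t_kE_k+\mu_k\sqrt\nu/8.$$

Rule (10) gives $x^{k+1}-z^{k+1}=(1-\delta)u^k$, so

$$t_kE_{k+1}=t_kf(x^{k+1})+\tfrac12(1-\delta)^3\|u^k\|^2\le t_kf(x^{k+1})+\big(\tfrac12-\delta\big)\|u^k\|^2. \tag{16}$$

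By (12), $\delta\|u^k\|^2\ge\frac{62}{400}\mu_k\sqrt\nu>\mu_k\sqrt\nu/8$. The claim follows. ∎

We can now prove the main result.

**Theorem 14.** *Let Assumptions 1, 2, and 10 hold, and run (9)–(10) from admissible data.*

(i) *All $x^k$ are interior, and $f(x^{k+1})-f^*\le\epsilon$ whenever*

$$k\ge400\sqrt\nu\,\ln\frac{R^2}{3t_0\epsilon}.$$

(ii) *The sequence $x^k$ converges to a point $x^*\in S$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le14\,C_nR.$$

(iii) *The first $K$ steps have total length at most $7R\sqrt{\delta K}$.*

By (i) and (iii), the distance traveled before accuracy $\epsilon$ is reached is $O(R\sqrt{\log(1/\epsilon)})$, with no factor depending on $n$ or $\nu$ outside the logarithm.

*Proof.* For $y\in S$, (10) and (14) give

$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2-\delta\big(\tfrac95-\delta\big)\|u^k\|^2\le\|z^k-y\|^2-\delta\|u^k\|^2. \tag{17}$$

Thus $\operatorname{dist}(z^k,S)\le R$, and (i) follows from Lemma 11, (15), and $t_k\ge t_0e^{\delta k}$. Summing (17) gives $\sum_k\delta\|u^k\|^2\le R^2$. Part (iii) then follows from (13) and the Cauchy–Schwarz inequality.

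For (ii), fix $k$ and let $j\ge k+1$. Lemma 13 and (16) give

$$t_kf(x^j)\le t_kE_{k+1}\le t_kf(x^{k+1})+\tfrac12\|u^k\|^2.$$

Putting $y=x^j$ in (14), we get $(u^k)^T(x^j-z^k)\ge\frac25\|u^k\|^2\ge\delta\|u^k\|^2$. Hence $x^j$ lies in the half-space

$$\{y:(u^k)^T(y-z^{k+1})\ge0\}.$$

Consider the polygonal curve through $z^0,z^1,\dots$. By (10), each of its points beyond $z^{k+1}$ is a convex combination of $z^{k+1}$ and such points $x^j$, so it lies in the same half-space. Motion from $z^k$ to $z^{k+1}$ therefore does not increase the distance to any later point of the curve.

Since $k$ was arbitrary, the curve is self-contracted. By (17) its diameter is at most $2R$. Lemma 8 and (13) give the length bound, and the limit is optimal by (i). ∎

Any Hölder error bound now gives a rate of convergence to the limit itself.

**Corollary 15.** *In the setting of Theorem 14, suppose that $\operatorname{dist}(x,S)\le c(f(x)-f^*)^\gamma$ at all iterates, where $0<\gamma<1$. Then $\|x^{k+1}-x^*\|=O(t_k^{-\gamma})$.*

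*Proof.* Put $D_k=\operatorname{dist}(z^k,S)$. By (10), the convexity of the distance function, and (15),

$$D_{k+1}\le(1-\delta)D_k+O(t_k^{-\gamma}).$$

Hence $t_{k+1}^\gamma D_{k+1}\le(1-\delta)^{1-\gamma}t_k^\gamma D_k+O(1)$, so $D_k=O(t_k^{-\gamma})$. Since $u^k\to0$, we have $z^k\to x^*$, and (17) gives $\|z^k-x^*\|\le2D_k$. By (15), $\|x^{k+1}-x^*\|\le4D_k$. ∎

For a solvable, strictly feasible semidefinite program with $m$ equations and matrices of order $p\ge2$, Sturm's error bound [23] allows $\gamma=2^{1-p}$. The iterates thus converge R-linearly without strict complementarity. For comparison, the exponent obtained in [2] for the distance from the classical central path to its limit is $2^{-O(m+p^2)}$.

We close this section with an example, in the spirit of [8], showing that Assumption 10 does not make the classical central path converge. Let $Q=[-1,1]\times[0,\infty)$, $h=-\ln(1-x_1^2)-\ln x_2$, and

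$$f(x)=x_2^2\big(1+\tfrac14x_1^2+c\,x_1\sin\sigma\big),\qquad\sigma=\ln x_2,$$

with $f(x_1,0)=0$. Put $[d]^2=d_1^2+(d_2/x_2)^2$, so that $[d]^2\le d^T\nabla^2h\,d$.

For $c=0$, direct computation gives $d^T\nabla^2f\,d\ge x_2^2[d]^2/12$. For $j=2,3$, the $j$th directional derivative of each term of $f$ is $O(x_2^2[d]^j)$, uniformly on $\operatorname{int}Q$. So for small $c>0$, $f$ is convex and satisfies (8). Theorem 14 therefore applies with a multiple of $h$.

Scaling $h$ only reparametrizes the central path, whose equations are

$$tx_2^2\big(\tfrac12x_1+c\sin\sigma\big)+\frac{2x_1}{1-x_1^2}=0,\qquad tx_2^2\big(2+\tfrac12x_1^2+2cx_1\sin\sigma+cx_1\cos\sigma\big)=1.$$

The second equation keeps $tx_2^2$ between positive constants, so $\sigma\to-\infty$ continuously. The first gives $x_1=0$ when $\sin\sigma=0$, and it keeps $x_1$ bounded away from zero when $\sin\sigma=1$. Hence the central path has no limit.

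## 5. Polynomial length and maximal complementarity

The constant $C_n$ supplied by [6, 13] grows faster than any polynomial in $n$. Theorem 14 also says nothing about the support of the limit. We address both points by using the freedom in (11).

Call $x\in S$ *maximally complementary* if every face of $Q$ that contains $x$ also contains $S$. For (P), this is the maximal support property of [20, Theorem 20]. In semidefinite programming, it means maximal rank.

By (14), $S$ is contained in the half-space

$$H_k=\{y:(u^k)^T(y-z^k)\ge\tfrac9{10}\|u^k\|^2\},$$

which is known as soon as $x^{k+1}$ has been computed. Choose a target $w^k\in H_k$ and replace (10) by

$$z^{k+1}=z^k+\alpha_k(w^k-z^k),\qquad\alpha_k=\frac{\delta\|u^k\|}{\|w^k-z^k\|}. \tag{18}$$

Since $\|w^k-z^k\|\ge\frac9{10}\|u^k\|>0$, we have $0<\alpha_k\le\frac{10}9\delta<1$. Rule (18) satisfies (11), so Lemmas 11 and 12 apply.

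**Lemma 16.** *Let Assumption 10 hold, and put $w^{-1}=z^0$ and $\Lambda=\sum_{k\ge0}\|w^k-w^{k-1}\|$. Under (9) and (18),*

$$\sum_k\|z^{k+1}-z^k\|\le\Lambda,\qquad\sum_k\|x^{k+1}-x^k\|\le7\Lambda.$$

*Proof.* The point $z^{k+1}$ lies on the segment from $z^k$ to $w^k$. Hence

$$\|z^{k+1}-z^k\|+\|w^k-z^{k+1}\|=\|w^k-z^k\|\le\|w^{k-1}-z^k\|+\|w^k-w^{k-1}\|.$$

Sum over $k$ and apply (13). ∎

The choice of targets is thus a problem of chasing nested convex sets. We take from Bubeck, Klartag, Lee, Li, and Sellke [4] the use of the Steiner point for this purpose, together with the telescoping estimate below.

For a nonempty compact convex set $K\subset\mathbb R^n$, let $\sigma_K(\xi)=\max_{y\in K}\xi^Ty$. The Steiner point of $K$ is

$$\operatorname{st}(K)=n\,\mathbb E[\sigma_K(\xi)\,\xi],$$

where $\xi$ is uniform on the unit sphere. It equals $\mathbb E[\arg\max_{y\in K}\xi^Ty]$ and lies in the relative interior of $K$ [21].

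**Theorem 17.** *Let Assumptions 1, 2, and 10 hold, and let the data be admissible. Let $B$ be the closed ball with center $z^0$ and radius $\rho>R$, and let $C$ be either $\mathbb R^n$ or $Q$. Run (9) and (18) with*

$$w^k=\operatorname{st}(K_k),\qquad K_k=C\cap B\cap H_0\cap\dots\cap H_k.$$

(i) *All $x^k$ are interior, and $f(x^{k+1})-f^*\le\epsilon$ whenever $k\ge400\sqrt\nu\,\ln\big(4\rho^2/(3t_0\epsilon)\big)$.*

(ii) *The sequence $x^k$ converges to a point $x^*\in S$, and $\sum_k\|x^{k+1}-x^k\|\le7n\rho$.*

(iii) *If $C=Q$ and $z^0\in\operatorname{int}Q$, then $x^*$ is maximally complementary.*

The condition $z^0\in\operatorname{int}Q$ holds for all large $s$ in Lemma 3.

*Proof.* Each $K_k$ contains the nonempty set $S\cap B$, so the targets are defined. All anchors lie in $B$, so $\operatorname{dist}(z^k,S)\le2\rho$. Part (i) follows from Lemma 11 and (15).

Put $K_{-1}=B$, whose Steiner point is $z^0$. Since $K_k\subseteq K_{k-1}$,

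$$\|w^k-w^{k-1}\|\le n\,\mathbb E\big[\sigma_{K_{k-1}}(\xi)-\sigma_{K_k}(\xi)\big].$$

Also $\mathbb E[\sigma_B]=\rho$ and $\mathbb E[\sigma_{K_k}]\ge0$. Hence $\Lambda\le n\rho$, and (ii) follows from Lemma 16 and (i). Moreover $\sum_k\delta\|u^k\|\le\Lambda$, so $u^k\to0$ and $z^k\to x^*$.

For (iii), we distinguish two cases. Suppose first that $\sum_k\alpha_k<\infty$. Then $\pi=\prod_k(1-\alpha_k)>0$. All targets lie in $Q$, so (18) gives

$$x^*\in\pi z^0+(1-\pi)Q\subseteq\operatorname{int}Q.$$

The only face containing $x^*$ is then $Q$ itself.

Suppose next that $\sum_k\alpha_k=\infty$, and let $K_\infty=\bigcap_kK_k$. The support functions of the $K_k$ decrease to that of $K_\infty$, so $w^k\to\operatorname{st}(K_\infty)$. By Lemma 16, $\sum_k\alpha_k\|w^k-z^k\|<\infty$. The convergent sequence $\|w^k-z^k\|$ must therefore tend to zero.

Thus $x^*=\operatorname{st}(K_\infty)$ lies in the relative interior of $K_\infty\subseteq Q$. A face of $Q$ containing $x^*$ then contains $K_\infty$, and hence $S\cap B$. Since $\rho>R$, the set $S\cap B$ contains a relative interior point of $S$. So the face contains $S$. ∎

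Theorem 17 counts Newton steps. Computing the targets is additional work, although it requires no evaluation of $f$ or $h$.

Exact Steiner points are not necessary. Let $w^k$ be the mean of $(k+1)^4$ independent samples of $\arg\max_{y\in K_k}\xi^Ty$. Then $w^k\in K_k$, and its expected distance from $\operatorname{st}(K_k)$ is at most $\rho/(k+1)^2$. Part (i) is unchanged, and the expected length is at most $7(n+4)\rho$. The errors are almost surely summable, so convergence and (iii) hold almost surely.

For $C=\mathbb R^n$, each sample maximizes a linear function over a ball cut by $k+1$ half-spaces. For $C=Q$, it requires linear optimization over a subset of $Q$. Part (iii) is therefore of computational interest mainly when $Q$ is simple compared with $f$, as in (P).

## 6. Concluding remarks

The divergence and the infinite variation found in [8] can both be removed without giving up the $O(\sqrt\nu\log(1/\epsilon))$ bound on Newton steps. This holds for every solvable convex program with a self-concordant barrier and a compatible objective. It requires no bounded level sets, strict complementarity, or analyticity. The efficient convergent method asked for in [20] is thus obtained, although from a different trajectory than the ones proposed there.

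The method depends on a Euclidean structure and is not affine invariant. We have made no claim about dual estimates, and the constants have not been optimized. It remains open whether polynomial length and maximal complementarity can be achieved by an anchor rule as cheap as (10).

## Appendix. Derivation of the ODE system (1)

Consider a $C^1$ curve in $U$ with $\dot z=v$, and let $g=t\nabla f(x)+\mu\nabla h(x)+v$. Then

$$\dot\mu=\frac{v^T(\dot x-v)}{32\nu}=\frac{v^T\dot x}{32\nu}-2\mu,\qquad \dot g=t\nabla f+M\dot x+\dot\mu\nabla h-v.$$

Substituting the first identity into the second gives

$$\dot g-g=\Big[M+\frac1{32\nu}\nabla h\,v^T\Big]\dot x-2v-3\mu\nabla h.$$

Hence a curve satisfying (2) solves (1), and every solution of (1) satisfies $\dot g=g$.
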